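# A Divergent Double Descent Peak in Fully Trained Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Double descent predicts a peak in the population risk where the number of parameters $p$ meets the number of samples $n$. For neural networks, explanations of this peak have relied on linearization, convex reformulations, or expansions whose error is not controlled at the threshold. We prove that the peak occurs, and diverges, at the global optimum of a non-convex network with all layers trained. The setting is a one-hidden-layer network with a linear skip connection, a well-conditioned hidden layer and Gaussian inputs. The activation may be ReLU, tanh or GELU, among others. As $p/n\to\gamma$ with $\gamma$ slightly below one, every network whose squared training loss is within a factor of two of optimal has excess risk at least $c\tau^2/(1-\gamma)$, where $\tau^2$ is the noise variance. Beyond the threshold, arbitrarily weak weight decay brings the risk back to a constant. The lower bound has the same order as in linear regression, although these networks are far from linear: their training loss is exponentially small in $1/(1-\gamma)$. The proof rests on a finite-sample inequality between the risk and the Hessian at a global optimum.

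## 1 Introduction

The test loss of a neural network often peaks near the size at which it can first fit its training set (Belkin et al., 2019; Spigler et al., 2019). For linear and random-feature regression this is well understood (Hastie et al., 2022; Mei & Montanari, 2022). With Gaussian features and $p/n\to\gamma<1$, least squares has limiting excess risk $\tau^2\gamma/(1-\gamma)$.

Singh et al. (2022) asked for an explanation that applies to the networks themselves. Using influence functions, they related the risk to the smallest non-zero eigenvalue of the Hessian at the optimum, and argued that it diverges at the threshold. Their argument discards the remainder of an expansion just where the Hessian degenerates. It also assumes that the functional part of the Hessian vanishes, and that the smallest eigenvalue stays comparable to its value at initialization. Finally, the resulting complexity term is of order $1/n$ at any fixed ratio $p/n$ away from the threshold.

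We prove the divergence without assumptions on the Hessian and without an expansion. A local argument faces a real obstacle: a non-convex loss can have exponentially many minima, and a small change in the data can change which one is best. We instead use a transformation of the data whose effect on competing minima can be controlled.

**Contributions**

- Section 3: We prove a finite-sample inequality for least squares over an arbitrary smooth cone with Gaussian features. It bounds the risk from below through the Hessian at the global optimum, and is asymptotically sharp for linear regression.
- Section 4.1: We show that any network with small training loss and moderate output weights is beaten on the training set by another network of the same size.
- Section 4.2: We deduce our main result. The risk of every near-optimal network is at least of order $1/(1-\gamma)$ as $\gamma\uparrow1$, and a second descent follows.

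## 2 Setup and background

We consider networks with $m$ hidden units,

$$f_\theta(x)=\beta_0+\beta^\top x+\sum_{j=1}^m a_j\,\sigma(w_j^\top x+b_j),\qquad x\in\mathbb R^d .$$

All $p=m(d+2)+d+1$ parameters are trained. Let $W$ be the matrix with rows $w_j$, and fix any $B\ge1$. The parameter set $\Theta$ consists of those $\theta$ for which the $m$ singular values of $W$ lie in $[1/B,B]$ and $|b|_\infty\le B$. The output weights and the skip connection are unconstrained.

**Assumption A1.** The activation $\sigma$ is Lipschitz and not affine, and $\sigma'$ has bounded variation on $\mathbb R$.

**Assumption A2.** The training set $S$ consists of $n$ independent copies of $(x,y)$, where $x\sim N(0,I_d)$ and $y=f^\star(x)+\tau\xi$ with independent $\xi\sim N(0,1)$. The target $f^\star$ is $\Lambda$-Lipschitz and depends on $k\ge1$ linear forms of $x$, and $\mathbb Ey^2\le\Lambda^2$. The numbers $\tau,\Lambda>0$ are fixed.

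**Assumption A3.** As $n\to\infty$, we have $k/m\to0$, $m/d\to0$ and $p/n\to\gamma\in(0,2]$.

We write $|\cdot|$ for the Euclidean norm. We write $\|\cdot\|$ for the $L^2$ norm of a function or the operator norm of a matrix, and $\|h\|_S^2$ for the average of $h^2$ over the sample. The training loss, population loss and excess risk are

$$\mathcal L_S(\theta)=\|y-f_\theta\|_S^2,\qquad \mathcal L(\theta)=\|y-f_\theta\|^2,\qquad \mathcal R(\theta)=\mathcal L(\theta)-\tau^2 .$$

Positive constants $c,C$ depend only on $(\sigma,B)$ and may change between lines. "W.h.p." means with probability tending to one.

**Note on the assumptions.** A1 covers ReLU, leaky ReLU, tanh, sigmoid, softplus and GELU. A2 covers Lipschitz teacher networks of width $o(m)$. In A3 the width may grow arbitrarily slowly. The bound $B$ prevents neurons from colliding or escaping to infinity, but it does not keep them near initialization: $\Theta$ is invariant under all rotations of the input. For $B>1$, a standard Gaussian initialization of $W$ satisfies the constraint strictly w.h.p.

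## 3 The risk and the Hessian at a global optimum

We begin with a model that has Gaussian features and an arbitrary smooth parametrization. Let $\mathcal M$ be a compact smooth submanifold, without boundary, of the unit sphere in $\mathbb R^N$, with dimension $q\le n-2$. Let $X\in\mathbb R^{n\times N}$ have independent standard Gaussian entries. Fix $\mathbf y\in\mathbb R^n\setminus\{0\}$ and a shift $s\ge0$, and consider

$$\min_{u\in\mathcal M}\ \Psi(u),\qquad \Psi(u)=\min_{A\ge0}\tfrac12|\mathbf y-Az(u)|^2,\qquad z(u)=Xu-s\mathbf y. \tag{1}$$

For $s=0$ this is least squares over the cone generated by $\mathcal M$. Let $\Omega$ be the event that some fit is better than $A=0$. On $\Omega$, let $(A,\hat u)$ be the minimizer, $z=z(\hat u)$ and $r=\mathbf y-Az$. Let $P$ be the projection onto $z^\perp$. The Hessian of $\Psi$ at $\hat u$ is the sum $H=H_o+H_f$ of an outer-product part and a functional part:

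$$H_o(w,w)=A^2|PXw|^2,\qquad H_f(w,w)=-A\langle r,Xu''(0)\rangle. \tag{2}$$

Here $u(\cdot)$ is any curve in $\mathcal M$ through $\hat u$ with velocity $w$. If $h_1,\dots,h_q$ are the eigenvalues of $H^{-1}H_o$, we set $\mathrm{df}=\sum_i\min(h_i,1)$.

> **Theorem 1.** Almost surely on $\Omega$, the minimizer is unique and $H\succ0$. For every $\kappa\in(0,1)$,
> $$\mathbb E\Big[\kappa^{\,n-\mathrm{df}}\,e^{(1-\kappa^2)|z|^2/2}\,\mathbf 1_\Omega\Big]\le N+1 .$$
> Consequently, for $\eta\in(0,1)$ and $v>0$, outside an event of probability $e^{-v}$ we have on $\Omega$
> $$|z|^2\le\frac{n-\mathrm{df}}{1-\eta}+\frac{2\,(v+\log(N+1))}{\eta}. \tag{3}$$

All proofs are in Appendix A.

**Remark.** Take $s=0$ and pure-noise labels, and let $\hat{\mathbf y}=Az$ be the fitted values. The excess risk is $A^2=|\hat{\mathbf y}|^2/|z|^2$. When $\log N\ll n-q$, inequality (3) gives

$$\text{excess risk}\ \ge\ (1-o(1))\,\frac{|\hat{\mathbf y}|^2}{n-\mathrm{df}} .$$

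For linear regression, $\mathrm{df}=p-1$ and $|\hat{\mathbf y}|^2\approx\tau^2p$. This recovers $\tau^2\gamma/(1-\gamma)$ with the right constant.

## 4 Lower bound on the population risk

### 4.1 Accurate fits with moderate weights are never optimal

> **Theorem 2.** Assume A1–A3 with $\gamma<1$. There are $c,\delta_0>0$, depending only on $(\sigma,B)$, such that for each fixed $\delta\in(0,\delta_0]$ the following holds w.h.p. For every $\theta\in\Theta$ with
> $$\mathcal L_S(\theta)\le\delta^2\tau^2\qquad\text{and}\qquad |a|^2\le c\,\tau^2\log(1/\delta),$$
> there is $\theta'\in\Theta$ with $\mathcal L_S(\theta')\le\mathcal L_S(\theta)/3$.

The network $\theta'$ keeps the few neurons with the largest output weights, which may have learned the target. It rotates the remaining neurons jointly and enlarges their output weights.

To find the rotation, we compare the orbit of these neurons with a Gaussian process. A volume argument shows that a fit of accuracy $\delta$ forces $n-\mathrm{df}\le Cn/\log(1/\delta)$. Theorem 1 then shows that the best fit has large weights, and the shift $s$ turns this into a strict improvement of the loss.

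### 4.2 Double descent behaviour

Let $\theta_\lambda$ be any minimizer of $\mathcal L_S(\theta)+\lambda|a|^2$ over $\Theta$.

> **Theorem 3.** Assume A1–A3. There is $\gamma_0<1$, depending only on $(\sigma,B,\Lambda/\tau)$, such that the following hold w.h.p.
>
> **(a)** Let $\gamma_0<\gamma<1$. Then $\mathcal L_S$ attains its minimum $\mathcal L_S^\star$ on $\Theta$, and
> $$\tau^2e^{-C/(1-\gamma)}\le \mathcal L_S^\star\le\tau^2e^{-c/(1-\gamma)} .$$
> Every $\theta\in\Theta$ with $\mathcal L_S(\theta)\le2\mathcal L_S^\star$ satisfies
> $$\frac{c\,\tau^2}{1-\gamma}\ \le\ \mathcal R(\theta)\ \le\ \tau^2e^{C/(1-\gamma)} .$$
> This includes $\theta_\lambda$ for all $0\le\lambda\le e^{-C/(1-\gamma)}$.
>
> **(b)** Let $1\le\gamma\le2$ and fix $\lambda\in(0,1]$. Then $\mathcal L_S(\theta_\lambda)\le C\lambda\Lambda^2$ and $\mathcal R(\theta_\lambda)\le C\Lambda^2$.

**Takeaways.**

1. Let $n\to\infty$ and then $\lambda\downarrow0$. The risk of $\theta_\lambda$ is finite for $\gamma_0<\gamma<1$, diverges as $\gamma\uparrow1$, and is uniformly bounded on $[1,2]$. The peak is therefore located exactly at the parameter count.
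2. The optimal networks are not lazy. Any linear model with $p$ label-independent features has training loss at least $(1-\gamma-o(1))\tau^2$. The networks in part (a) fit exponentially better.
3. Local risk estimates can miss the peak entirely. Replace the leverages in the leave-one-out formula of Singh et al. (2022, Corollary 8) by their mean, as generalized cross-validation does. The estimate is then at most $\mathcal L_S^\star/(1-p/n)^2$. This tends to zero as $\gamma\uparrow1$, while the true risk tends to infinity.

## 5 Discussion

**Summary.** The divergence predicted by Singh et al. (2022) holds at the global optimum of a fully trained network. The Hessian enters through the number of directions in which its outer-product part dominates, and we control this number without assumptions on the spectrum.

**Related theoretical work on double descent.** Erba et al. (2025) obtain exact asymptotics, including an interpolation cusp, for quadratic networks of width $m\ge d$, where training reduces to a convex problem. Martin et al. (2026) study gradient flow for quadratic networks. Kim (2026) gives a replica-symmetric account of the peak for convex losses, and leaves clustered non-convex problems open. Montanari & Urbani (2025) study general two-layer networks with $n\asymp md$ by non-rigorous dynamical mean-field theory. We borrow their idea of a Gaussian surrogate with matching covariance, and justify it for the minima that we need.

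Our comparison with the surrogate uses Lindeberg's method, as in Hu & Lu (2023) and Montanari & Saeed (2022), with a normal approximation in the style of Chatterjee (2009). Lemma 8 adapts the second-moment calculation of Subag (2023) and Montanari & Subag (2023, Proposition 3.1) from the sphere to orthonormal frames. Hessian-based degrees of freedom for nonlinear least squares with fixed design appear in Hansen & Sokol (2014). Bellec (2023) relates degrees of freedom to out-of-sample error for convex problems. We know of no earlier use of the transformation behind Theorem 1.

**Limitations and directions for future work.** The results concern global near-minimizers, which gradient descent need not find. We do not prove a matching upper bound of order $1/(1-\gamma)$. Part (b) gives arbitrarily small training loss rather than exact interpolation. The proof uses Gaussian inputs, the skip connection and the bound $B$. Deeper networks, several outputs and cross-entropy loss are not covered.

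## Appendix A Omitted proofs

### A.1 Proof of Theorem 1

**Genericity.** Since $q<n-1$, almost surely $z(u)\notin\mathbb R\mathbf y$ for all $u\in\mathcal M$. On $\Omega$, problem (1) maximizes the cosine $\phi(z(u))$ of the angle between $z(u)$ and $\mathbf y$. Its differential in a tangent direction $w$ is $\langle\nabla\phi,Xw\rangle$, with $\nabla\phi\ne0$. Tangent vectors are orthogonal to $u$, so $Xw$ can be varied freely with $Xu$ fixed. By parametric transversality, the cosine is a Morse function for almost every $X$.

Near such an $X$, there are finitely many critical points and they move smoothly. The critical value at $u$ has gradient $\nabla\phi\,u^\top$ with respect to $X$. Two points with positive cosine cannot be antipodal, because $\langle\mathbf y,z(u)+z(-u)\rangle\le0$. Their gradients therefore differ, and ties occur on a null set.

After removing a null set, $\Omega$ is open, $\hat u$ is a smooth function on it, and $H\succ0$.

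Under a variation $\dot z$, the residual $r=P\mathbf y$ changes by

$$\dot r=-AP\dot z-z\langle r,\dot z\rangle/|z|^2 . \tag{4}$$

Thus $d\Psi(w)=-A\langle r,Xw\rangle$, which vanishes at $\hat u$. Differentiating again gives (2).

**A map with few preimages.** Define on $\Omega$

$$T(X)=X-(1-\kappa)\,z\,\hat u^\top .$$

Suppose that $T(X_1)=T(X_2)$, and that the minimizers satisfy $\langle u_1,u_2\rangle\ge0$. Write $z_i(u)=X_iu-s\mathbf y$. Order the indices so that $z_1(u_1)$ makes an angle with $\mathbf y$ at least as large as $z_2(u_2)$ does. This angle is acute, so the vectors within it form a convex cone $\mathcal C$. Applying both sides of $T(X_1)=T(X_2)$ to $u_2$ gives

$$z_1(u_2)=\kappa\,z_2(u_2)+(1-\kappa)\langle u_1,u_2\rangle\,z_1(u_1)\in\mathcal C\setminus\{0\}.$$

Hence $u_2$ is also optimal for $X_1$. Uniqueness gives $u_1=u_2$, the display gives $z_1(u_1)=z_2(u_2)$, and so $X_1=X_2$.

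Distinct preimages of a point therefore have minimizers with pairwise negative inner products. There are at most $N+1$ such vectors in $\mathbb R^N$.

**Its Jacobian.** We have $dT=D_0+D_1\circ d\hat u$, where

$$D_0\dot X=\dot X-(1-\kappa)\dot X\hat u\hat u^\top,\qquad D_1w=-(1-\kappa)(Xw\hat u^\top+zw^\top).$$

By Sylvester's identity, $\det dT=\kappa^n\det(I_q+d\hat u\,D_0^{-1}D_1)$. For a tangent vector $w$, put

$$\dot X=D_0^{-1}D_1w=-(1-\kappa)(\kappa^{-1}Xw\hat u^\top+zw^\top),\qquad \dot u=d\hat u(\dot X).$$

Then $\dot z=X(\dot u-(\kappa^{-1}-1)w)$, so $\langle r,\dot z\rangle=0$. Also $r^\top\dot X=0$. Differentiate the optimality condition $\langle r,Xw'\rangle=0$ using (4). The result is $H\dot u=(\kappa^{-1}-1)H_ow$. Therefore

$$\det dT=\kappa^n\prod_{i=1}^q\big(1+(\kappa^{-1}-1)h_i\big)\ge\kappa^{\,n-\mathrm{df}},$$

since $1+(\kappa^{-1}-1)h\ge\kappa^{-h}$ for $h\in[0,1]$.

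**Change of variables.** As $\langle\mathbf y,z\rangle>0$,

$$\|X\|_F^2-\|T(X)\|_F^2=|s\mathbf y+z|^2-|s\mathbf y+\kappa z|^2\ge(1-\kappa^2)|z|^2 .$$

Let $\varphi$ be the Gaussian density of $X$. The area formula gives $\int_\Omega\varphi(T(X))\det dT\,dX\le N+1$, which proves the moment bound. For (3), take $\kappa^2=1-\eta$, apply Markov's inequality, and use $-\log(1-\eta)\le\eta/(1-\eta)$. ∎

### A.2 Basic estimates

From now on we rescale so that $\tau=1$, and write $\varepsilon=1-\gamma$. We use Gaussian concentration for Lipschitz functions. We also use the Gaussian inequality $\|F-\mathbb EF\|_{L^r}\le C\sqrt r\,\|\nabla F\|_{L^r}$ for $r\ge2$ (Pisier, 1986).

**Chaining.** Let $(h_i)$ be a continuous process, indexed by a subset of a ball of radius $C$ in a normed space of dimension at most $Cn$. Suppose that $\|h_i-h_j\|_{\psi_2}\le C\|i-j\|^\nu$, where $\psi_2$ is the sub-Gaussian norm and $\nu\in\{1/8,1\}$. For $n$ independent copies, $\rho\le1$ and $v\ge0$, with probability at least $1-2e^{-nv^2}$,

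$$\sup_{\|i-j\|\le\rho}\|h_i-h_j\|_S\le C\rho^\nu\big(\sqrt{\log(e/\rho)}+v\big). \tag{5}$$

If also $\sup_i\|h_i\|_{\psi_2}\le C\rho^\nu$, the same bound holds for $\sup_i\|h_i\|_S$.

Indeed, Bernstein's inequality gives $\|h\|_S\le C(1+u)\|h\|_{\psi_2}$ with probability at least $1-e^{-nu^2}$. Apply this to the links between successive $2^{-j}\rho$-nets, which have at most $(C2^j/\rho)^{Cn}$ points, and sum over $j$.

**Hermite expansion.** Let $\Pi$ be the $L^2$ projection that removes the affine part of a function of $x$. Put

$$g_{a,W,b}=\Pi\sum_ja_j\sigma(w_j^\top x+b_j).$$

Because of the skip connection, the networks are exactly the functions $\alpha+g_{a,W,b}$ with $\alpha$ affine.

Let $c_{jl}$ be the orthonormal Hermite coefficients of $\zeta\mapsto\sigma(|w_j|\zeta+b_j)$, and let $\hat w_j=w_j/|w_j|$. For $l\ge2$, the degree-$l$ part of $g_{a,W,b}$ is isometrically identified with the tensor

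$$F_l=\sum_ja_jc_{jl}\,\hat w_j^{\otimes l}. \tag{6}$$

**Lemma 4.** On $\Theta$, we have $c|a|\le\|g_{a,W,b}\|\le C|a|$. Moreover $\sum_{l>L}c_{jl}^2\le CL^{-3/2}$ for integers $L\ge1$.

*Proof.* The matrix $\Gamma=(\langle\hat w_i,\hat w_j\rangle)$ has unit diagonal and spectrum in $[B^{-4},B^4]$. By the Schur product theorem, so do its entrywise powers. Hence $\|F_l\|^2$ is within a factor $B^4$ of $\sum_ja_j^2c_{jl}^2$. By compactness and A1, $\sum_{l\ge2}c_{jl}^2\in[c,C]$. This proves the first claim.

The derivative of $\sigma(|w_j|\zeta+b_j)$ has total variation at most $C$, so it is a constant plus a signed mixture of step functions. Two standard Gaussians with correlation $\varrho$ fall on opposite sides of a given point with probability at most $C\sqrt{1-\varrho}$. Minkowski's inequality then gives

$$\sum_l l\,c_{jl}^2(1-\varrho^{l-1})\le C\sqrt{1-\varrho}.$$

Take $\varrho=1-1/L$. ∎

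**Lemma 5.** On $\Theta$, we have $\|g_{a,W,b}\|_{\psi_2}\le C|a|$. If $|a|,|a'|\le1$ and $|a-a'|+\|W-W'\|+|b-b'|_\infty\le\rho$, then

$$\|g_{a,W,b}-g_{a',W',b'}\|_{\psi_2}\le C\rho^{1/8}.$$

*Proof.* The first bound holds because $g_{a,W,b}$ is centred and $C|a|$-Lipschitz. For the second, we may therefore assume $a=a'$ and $\rho\le1$.

Let $\zeta_j,\zeta_j'$ be the pre-activations, and set $\Delta=\sum_ja_j(\sigma(\zeta_j)-\sigma(\zeta_j'))$. Fix $r\ge2$. Split $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ contains the $\lceil r/\rho\rceil$ terms with largest $|a_j|$, or all terms if there are fewer. By Cauchy–Schwarz,

$$\|\Delta_1\|_{L^r}\le C\rho\big(\sqrt{r/\rho}+\sqrt r\big)\le C\sqrt{\rho r}.$$

The remaining terms have $a_j^2\le\rho/r$. Put $h=\rho^{1/4}$ and $\psi(\zeta)=\int(2-|\zeta-u|/h)_+\,|\sigma''|(du)$. This function is $C/h$-Lipschitz, and $\mathbb E\psi(\zeta_j)\le Ch$. Considering separately $|\zeta-\zeta'|\le h$ and $|\zeta-\zeta'|>h$ gives

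$$|\sigma'(\zeta)-\sigma'(\zeta')|^2\le C\big(\psi(\zeta)+|\zeta-\zeta'|/h\big).$$

Thus $|\nabla\Delta_2|\le C\rho+C\sqrt Z$, where $Z=\sum a_j^2(\psi(\zeta_j)+|\zeta_j-\zeta'_j|/h)$, summed over the remaining terms. We have $\mathbb EZ\le C(h+\rho/h)$, and $Z$ is $Ch^{-1}\sqrt{\rho/r}$-Lipschitz in $x$. So $\|Z\|_{L^r}\le C\rho^{1/4}$.

It follows that $\|\Delta-\mathbb E\Delta\|_{L^r}\le C\sqrt r\,\rho^{1/8}$ for all $r\ge2$. The linear part of $\Delta$ is Gaussian with variance at most $\operatorname{Var}\Delta$, so the bound also holds for $\Pi\Delta$. ∎

By (5), w.h.p. $\|g_{a,W,b}\|_S\le C|a|$ throughout $\Theta$. Since $d=o(n)$, also w.h.p. $\tfrac12\|\alpha\|\le\|\alpha\|_S\le2\|\alpha\|$ for all affine $\alpha$.

### A.3 A Gaussian surrogate

Split $\mathbb R^d=E\oplus\mathbb R^D$, where $1\le K=\dim E=o(m)$. Note that $mD/n\to\gamma$. Let

$$\mathrm{St}=\{U\in\mathbb R^{m\times D}:UU^\top=I\}.$$

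Given $W_1\in\mathbb R^{m\times K}$ and $W_2\in\mathbb R^{m\times m}$, put $W(U)=(W_1,\,W_2U)$. These matrices differ by rotations of the input, so they have the same singular values.

A **flat orbit** is a sequence, indexed by $n$, of families $g_U=g_{a,W(U),b}$ with parameters in $\Theta$, such that

$$\|g_U\|=1\qquad\text{and}\qquad K|a|_\infty^2\to0 .$$

Let $G(U)=(F_l(U))_{l\ge2}$ be the unit vector given by (6). Let the $n$ rows of $X$ be independent isonormal Gaussian processes. Each coordinate of $XG(U)\in\mathbb R^n$ is then a Gaussian process with the same covariance as $g_U$. For a fixed $\mathbf y$ with $|\mathbf y|^2=n$, define

$$\ell(t)=\mathbb E\min_{U\in\mathrm{St}}\frac{|t\mathbf y-XG(U)|}{\sqrt n},\qquad t\ge0 .$$

The minimum is $1$-Lipschitz in $t$ and $n^{-1/2}$-Lipschitz in $X$. It therefore concentrates around $\ell(t)$, uniformly on bounded intervals.

**Lemma 6.** Let $(g_U)$ be a flat orbit. Let $Y=Y(x,\xi)$ depend on $x$ only through its projection onto $E$, with norm and Lipschitz constant bounded in $n$. For each $\eta>0$ there is $c'>0$ such that, for large $n$,

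$$\mathbb P\Big(\big|\min_U\|Y-g_U\|_S-\ell(\|Y\|)\big|>\eta\Big)\le e^{-c'n}.$$

*Proof.* **Normal approximation.** Fix $j$ and choose any $U_1,\dots,U_j$, depending on $n$. We claim that $(Y,g_{U_1},\dots,g_{U_j})$ has the same subsequential limit laws as $Y$ together with an independent Gaussian vector of matching covariance.

By the proof of Lemma 4, mollifying $\sigma$ changes each $g_U$ by an arbitrarily small amount in $L^2$, uniformly in $n$. So we may assume that $\sigma$ is smooth with $\sigma''$ bounded.

Let $h$ be a fixed linear combination of the $g_{U_i}$. Then $|\nabla h|=O(1)$ and $\|\nabla^2h\|=O(|a|_\infty)$ pointwise. Also $\mathbb Eh=0$ and $\mathbb E\nabla h=0$. With $x'$ an independent copy of $x$, define

$$V(x)=\int_0^1\mathbb E_{x'}\nabla h\big(\varrho x+\sqrt{1-\varrho^2}\,x'\big)\,d\varrho .$$

Gaussian integration by parts gives $\mathbb E[h\Phi]=\mathbb E\langle V,\nabla_x\Phi\rangle$ for Lipschitz $\Phi$. The field $V$ is bounded, centred and $O(|a|_\infty)$-Lipschitz. By the Poincaré inequality,

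$$\operatorname{Var}\langle V,\nabla h\rangle=O(|a|_\infty^2),\qquad \mathbb E|\mathrm{proj}_EV|^2=O(K|a|_\infty^2).$$

Moreover $\mathbb E\langle V,\nabla h\rangle=\|h\|^2$ and $\nabla_xY\in E$. For fixed $u_0$, the function $\phi(u)=\mathbb Ee^{iu_0Y+iuh}$ thus satisfies $\phi'(u)=-u\|h\|^2\phi(u)+o(1)$ on $[0,1]$. Hence $\phi(1)=\phi(0)e^{-\|h\|^2/2}+o(1)$, which proves the claim.

**Replacing the samples.** Fix a $\rho$-net $\mathcal N$ of $\mathrm{St}$ in operator norm, with $|\mathcal N|\le(3/\rho)^{mD}$. Fix $J>0$, and let $e_i(U)$ be the residual at sample $i$. The soft minimum

$$-\frac1{Jn}\log\sum_{U\in\mathcal N}\exp\Big(-J\sum_ie_i(U)^2\Big)$$

is within $C\log(3/\rho)/J$ of the minimal mean squared residual on $\mathcal N$.

Replace the samples one at a time by their Gaussian counterparts, keeping the labels $Y_i$. Each step compares two values of $\mathbb E\log Z$, where $Z=\langle e^{-Je_i(U)^2}\rangle\in(0,1]$. Here $\langle\cdot\rangle$ averages over a probability measure on $\mathcal N$ that is independent of sample $i$.

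By the claim, each fixed moment of $Z$ agrees in the two models up to $o(1)$, uniformly in this measure. Also $0\le-\log Z\le J\langle e_i^2\rangle$ is bounded in $L^2$. Truncating the logarithm and approximating it by polynomials shows that the two values of $\mathbb E\log Z$ differ by $o(1)$. After $n$ steps, the expected soft minima differ by $o(1)$.

Let $J\to\infty$ and then $\rho\to0$, using Lemma 5 and (5) in both models. The expected squared minima over $\mathrm{St}$ then agree up to $o(1)$. Both minima are $O(n^{-1/2})$-Lipschitz in the underlying Gaussian variables, so their means also agree up to $o(1)$.

By rotation invariance in $\mathbb R^n$, the mean in the Gaussian model is $\mathbb E\ell(\|Y\|_S)=\ell(\|Y\|)+o(1)$. Concentration finishes the proof. ∎

### A.4 The surrogate prefers large weights

**Proposition 7.** There are $C,C_0\ge1$ and $\delta_1>0$, depending only on $(\sigma,B)$, with the following property. For $\gamma<1$, every flat orbit satisfies, for large $n$:

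1. $\ell(t)\ge e^{-C/\varepsilon}$ for all $t\ge0$.
2. If $\ell(t)\le\delta_1t$ and $t^2\ge C_0/\log(t/\ell(t))$, then some $t_1\in[t/2,t]$ has $\ell(t_1)/t_1\le\ell(t)/(2t)$.

*Proof.* Steps 1–3 concern a fixed, sufficiently small $\delta>0$. Their constants do not depend on $\delta$.

**Step 1: a smooth approximation.** Extend $F_l(U)$ to an operator-norm neighbourhood of $\mathrm{St}$ of radius $c$, using (6) with the $c_{jl}$ held fixed. On this neighbourhood the singular values of $W(U)$ lie in $[1/(2B),2B]$. For $i\le3$ and directions of operator norm at most one, we claim that

$$\|\mathrm d^iF_l(U)[V_1,\dots,V_i]\|^2\le C\,l^i\sum_ja_j^2c_{jl}^2 . \tag{7}$$

For $l<8$, write $F_l=(\hat W^\top)^{\otimes l}\sum_ja_jc_{jl}e_j^{\otimes l}$, where $\hat W$ has rows $\hat w_j$. The matrix $\hat W(U)$ and its first three derivatives have bounded operator norm, which gives (7).

For $l\ge8$, expand the squared norm. The $(j,j')$ term is $a_jc_{jl}a_{j'}c_{j'l}$ times a derivative of order $2i$ of $\langle\hat w_j(U),\hat w_{j'}(U')\rangle^l$ at $U'=U$.

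- If $j=j'$, the first derivatives of the inner product vanish there. The derivative is thus at most $Cl^i$ in absolute value.
- If $j\ne j'$, it is at most $Cl^6|\Gamma_{jj'}|^{l-6}\le C\Gamma_{jj'}^2$, because $|\Gamma_{jj'}|\le1-c$.

The row sums $\sum_{j'}\Gamma_{jj'}^2$ are bounded, so (7) follows.

Group the degrees into blocks $(R,2R]$ with $R=1,2,4,\dots$. By (7) and Lemma 4, the $i$-th derivative of a block has norm at most $CR^{i/2-3/4}$. For $i\le2$, divide this derivative by $R^{i/2-1/4}$ and apply (5) with $\nu=1$, $\rho=R^{-1/2}$ and $v^2=\log(2R)$. W.h.p., for all blocks and uniformly on a slightly smaller neighbourhood, the image of the derivative under $X$ has length at most

$$CR^{i/2-3/4}\sqrt{n\log(2R)} .$$

Let $L$ be a power of two in $[\delta^{-2},2\delta^{-2}]$. Adjoin $mD$ coordinates, extending $X$ independently, and put

$$\tilde G(U)=\Big((1-L^{-2})(F_l(U))_{2\le l\le L},\ \ \zeta\,U/\sqrt m\Big).$$

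Choose $\zeta$ so that $\|\tilde G\|=1$ on $\mathrm{St}$. Then $0<\zeta\le CL^{-3/4}$. The map $\tilde G$ embeds $\mathrm{St}$ smoothly in the unit sphere of some $\mathbb R^N$ with $\log N=O(L\log d)=o(n)$. Summing over blocks gives, w.h.p. and uniformly,

$$\begin{aligned}
|X\tilde G|&\le C\sqrt n, & |X(G-\tilde G)|&\le\delta^{5/4}\sqrt n,\\
|X\,\mathrm d\tilde G[V]|&\le C\sqrt n\,\|V\|, & |X\,\mathrm d^2\tilde G[V,V]|&\le\delta^{-0.6}\sqrt n\,\|V\|^2 .
\end{aligned} \tag{8}$$

**Step 2: counting accurate fits.** Let $\mathcal N$ be a $\delta$-net of $\mathrm{St}$ with at most $(3/\delta)^{mD}$ points. Each $X\tilde G(U)$ is a standard Gaussian vector. For a fixed $C'$, it lies within $C'\delta\sqrt n$ of the line $\mathbb R\mathbf y$ with probability at most $(C\delta)^{n-1}$. By Markov's inequality, w.h.p.

$$\#\{U\in\mathcal N:\ \operatorname{dist}(X\tilde G(U),\mathbb R\mathbf y)\le C'\delta\sqrt n\}\le C^n\delta^{\,n-1-mD}. \tag{9}$$

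If $\ell(t)\le\delta$ along a subsequence, concentration and (8) make this set non-empty w.h.p., provided $C'$ is large enough. Then $C\delta^\varepsilon\ge1$. This proves part 1.

**Step 3: the Hessian at an accurate fit.** Consider problem (1) with $\mathcal M=\tilde G(\mathrm{St})$. Its dimension is $q=mD-m(m+1)/2=mD-o(n)$. Suppose that the minimizer $\hat U$ satisfies $|r|/A\le C\delta\sqrt n$. We show that (8) and (9) imply

$$n-\mathrm{df}\le Cn/\log(1/\delta). \tag{10}$$

Note that $r/A=(s+1/A)\mathbf y-X\tilde G(\hat U)$. For a tangent vector $V$, let

$$U(V)=(I+VV^\top)^{-1/2}(\hat U+V)\in\mathrm{St},$$

so that $\|U(V)-\hat U-V\|\le\|V\|^2$. Put $JV=X\,\mathrm d\tilde G(\hat U)[V]$ and $Q(V)=|PJV|^2$. By (2) and (8),

$$H_o=A^2Q,\qquad H=A^2(Q+Q'),\qquad |Q'(V)|\le C\delta^{0.4}n\|V\|^2 .$$

*There are few directions in which $Q$ is small.* Give the tangent space the Euclidean norm $\|V\|_F/\sqrt m$, which is at most $\|V\|$. Let $\mathcal T_0$ be the span of the eigenvectors of $Q$ with eigenvalue at most $\delta^{0.2}n$, and let $q_0=\dim\mathcal T_0$.

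Take $V\in\mathcal T_0$ with $\langle z,JV\rangle=0$ and $\|V\|\le\delta^{0.9}$. Then $|JV|\le\delta\sqrt n$, and Taylor's formula gives

$$|X\tilde G(U(V))-X\tilde G(\hat U)|\le(\delta+C\delta^{1.2})\sqrt n .$$

By volume comparison, these $V$ contain a $3\delta$-separated set in operator norm of size at least $(\delta^{-0.1}/3)^{q_0-1}$. The corresponding points $U(V)$ are more than $2\delta$ apart. Their nearest points in $\mathcal N$ are therefore distinct, and all are counted in (9). Taking logarithms, for large $n$,

$$n-mD+q_0/10\le Cn/\log(1/\delta). \tag{11}$$

*There are few further directions in which $Q'$ matters.* Let $\mathcal T_1$ be the span of the eigenvectors of $H^{-1}H_o$ with $h_i<1/(1+\delta^{0.1})$. On $\mathcal T_1$ we have $Q'\ge\delta^{0.1}Q$. So every $V\in\mathcal T_2=\mathcal T_1\cap\mathcal T_0^\perp$ satisfies

$$\|V\|_F^2/m\le C\delta^{0.1}\|V\|^2 .$$

Let $V$ be the projection onto $\mathcal T_2$ of an independent standard Gaussian $m\times D$ matrix. Then $\mathbb E\|V\|_F^2=\dim\mathcal T_2$, while Jensen's inequality gives $\mathbb E\|V\|^2\le CD$. Hence $\dim\mathcal T_1\le q_0+C\delta^{0.1}n$.

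Since $\mathrm{df}\ge(q-\dim\mathcal T_1)/(1+\delta^{0.1})$, this and (11) give (10).

**Step 4: applying Theorem 1.** Let $t=t_n$ satisfy the hypotheses of part 2 along a subsequence. It suffices to prove the conclusion along a further subsequence.

Since $\ell(t)\ge t-C$, we have $t\le C$. By part 1, we may assume that $\ell(t)/t\to\delta\in(0,\delta_1]$. Then $t^2\ge C_0/(2\log(1/\delta))$ for large $n$. We use this $\delta$ in Steps 1–3.

Let $\tilde\ell(t')=\min_U|t'\mathbf y-X\tilde G(U)|/\sqrt n$. For $\delta_1$ small enough, concentration and (8) give w.h.p.

$$\sup_{t'\le t}|\tilde\ell(t')-\ell(t')|\le2\delta^{5/4}\le\delta t/20 .$$

Solve (1) with $s=t/2$. The trial value $A=2/t$ shows that

$$|r|/\sqrt n\le2\tilde\ell(t)/t\le2.2\,\delta .$$

In particular $\Omega$ holds, and $A|z|=\sqrt{n-|r|^2}\ge\sqrt n/2$. By (8), $1/A\le2|z|/\sqrt n\le C$, so Step 3 applies. Now (3), with $\eta=1/2$ and $v=\sqrt n$, gives w.h.p.

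$$\frac1A\le\frac{2|z|}{\sqrt n}\le\frac{C}{\sqrt{\log(1/\delta)}}\le\frac t{16},$$

provided $C_0$ is large enough. Put $t_1=s+1/A\in[t/2,t]$. Then

$$\frac{\tilde\ell(t_1)}{t_1}\le\frac{|r|}{At_1\sqrt n}\le\frac{2.2\,\delta}{8},\qquad\text{so}\qquad\frac{\ell(t_1)}{t_1}\le0.4\,\delta .$$

The function $\ell$ is deterministic and this event has positive probability. Hence a deterministic $t_1$ with the required property exists. ∎

### A.5 Exponentially accurate fits exist

**Lemma 8.** Fix $\gamma'\in[3/4,1)$ with $\gamma'<\gamma$, and let $T=2e^{-1/(4(1-\gamma'))}$. W.h.p. some $\theta\in\Theta$ has

$$|a|\le C\Lambda,\qquad \mathcal L_S(\theta)\le16\Lambda^2\,T\big(1+\log(2/T)\big)+o(1).$$

*Proof.* Let $E$ be a $k$-dimensional space containing the target directions. Take $W(U)=(0,U)$, $b=0$, and equal output weights with $\|g_U\|=1$. This is a flat orbit, since $k/m\to0$.

Apply Lemma 6 with $Y=y/(4\|y\|)$ and consider the networks $4\|y\|g_U$. It then suffices to show that

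$$\ell(1/4)^2\le T\big(1+\log(2/T)\big)+o(1).$$

Only Hermite degrees $l\ge2$ occur in $g_U$. Therefore

$$|\langle G(U),G(U')\rangle|\le\omega,\qquad\omega=\|UU'^\top\|_F^2/m\in[0,1].$$

**The distribution of $\omega$.** Let $U,U'$ be independent and uniform on $\mathrm{St}$. Write $\omega=\frac1m\sum_j\omega_j$, where $\omega_j=|U'u_j|^2$ and $u_j$ is row $j$ of $U$. Given $U'$ and the earlier rows, $\omega_j$ is stochastically dominated by a $\mathrm{Beta}(m/2,\nu_j)$ variable, where $\nu_j=(D-j+1-m)/2$.

Let $\nu=D/2-m-1$, so that $\nu\le\nu_j-1$. The conditional mean of $(1-\omega_j)^{-\nu}$ is at most the ratio of Beta functions $\mathrm B(m/2,1)/\mathrm B(m/2,\nu_j)$. This is $e^{o(D)}$ because $m=o(D)$. By the AM–GM inequality, $(1-\omega)^m\ge\prod_j(1-\omega_j)$. Since $2m\nu/n\to\gamma>\gamma'$, we obtain

$$\mathbb E(1-\omega)^{-\gamma'n/2}\le e^{o(n)}. \tag{12}$$

**Two moments.** With $t=1/4$ and the uniform probability measure $dU$, let

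$$Z=\int\exp\big(-|t\mathbf y-XG(U)|^2/(2T)\big)\,dU.$$

Put $\varrho=\langle G(U),G(U')\rangle/(1+T)$. Gaussian integration gives

$$\mathbb EZ=\Big(\frac T{1+T}\Big)^{n/2}e^{-\frac{nt^2}{2(1+T)}},\qquad
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\Big[(1-\varrho^2)^{-n/2}e^{\frac{nt^2\varrho}{(1+T)(1+\varrho)}}\Big].$$

The last integrand is at most $\exp\big(\frac n2(\Phi(\omega)+\omega/8)\big)$, where $\Phi(\omega)=-\log(1-\omega^2/(1+T)^2)$.

We have $\Phi(\omega)\le-\log(1-\omega^2)$. Since $\Phi$ is convex and $T\le1$, also $\Phi(\omega)\le\omega\log(2/T)$. Averaging these bounds with weights $\gamma'$ and $1-\gamma'$ gives

$$\Phi(\omega)+\frac\omega8\le-\gamma'\log(1-\omega)-\gamma'\log(1+\omega)+\frac{3\omega}8\le-\gamma'\log(1-\omega).$$

The last step uses $\log(1+\omega)\ge\omega\log2$. By (12), $\mathbb EZ^2\le e^{o(n)}(\mathbb EZ)^2$.

The Paley–Zygmund inequality gives $Z\ge\mathbb EZ/2$ with probability at least $e^{-o(n)}$. On that event,

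$$\min_U|t\mathbf y-XG(U)|^2/n\le T\big(1+\log(2/T)\big)+o(1).$$

The normalized minimum deviates from $\ell(t)$ by a fixed amount only with exponentially small probability. So the same bound holds for $\ell(t)^2$. ∎

### A.6 From orbits to all networks

**A short list of orbits.** Fix $M$. Consider all residual functions

$$e=\chi y-\alpha-g_{a,W,b},\qquad |\chi|,\ \|\alpha\|,\ |a|\le M,$$

where $\chi$ is a scalar, $\alpha$ is affine, and $(W,b)$ is allowed in $\Theta$.

Order the output weights by decreasing magnitude. The sum of $1/j$ over $k\le j\le\sqrt{km}$ is at least $\frac12\log(m/k)$. Hence some $j$ in this range has

$$j\,a_{(j)}^2\le 2M^2/\log(m/k).$$

Call the first $j$ neurons heavy and the others light, and split $a=a^{\rm h}+a^{\rm l}$ accordingly. Choose a space $E$ of dimension $K=j+k+1\le3j$ that contains the target directions, the gradient of $\alpha$ and the heavy rows of $W$. Uniformly over $e$, we have $K=o(m)$ and $K|a^{\rm l}|_\infty^2=o(1)$. Thus $e=Y-h_U$ for some $U$, where

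$$Y=\chi y-\alpha-g_{a^{\rm h},W,b},\qquad h_U=g_{a^{\rm l},W(U),b}.$$

The function $Y$ has bounded norm and Lipschitz constant, and depends on $x$ only through $E$. Varying $U$ leaves the heavy neurons unchanged.

Partition these descriptions by the set of heavy neurons, by whether $\chi=1$, and into cells of diameter $\rho$ in the variables $(\chi,\alpha,a,b,W_1,W_2,O)$. Here $O$ is an orthonormal frame of $E$, matrices carry the operator norm, and $b$ carries the maximum norm. There are at most

$$2^{m+1}(C_M/\rho)^{C(d\sqrt{km}+m^2)}$$

cells. This is $e^{o(n)}$ if $\rho=\rho_n\to0$ slowly enough. Choose one representative $(Y,(h_U))$ from each non-empty cell.

If two frames $O$ are $\rho$-close, a frame orthogonal to one is $C\rho$-close to a frame orthogonal to the other, by projecting and orthonormalizing. So the parameters of every $e$ are within $C\rho$ of those of some $Y-h_U$ on the list. By Lemma 5 and (5), w.h.p. the two functions differ by $o(1)$ in both $\|\cdot\|$ and $\|\cdot\|_S$, uniformly over $e$.

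For an entry of the list, put $v=\|Y\|$ and $A=\|h_U\|$. There is $c_0\in(0,1)$, depending only on $(\sigma,B)$, such that w.h.p. all entries satisfy

$$A\le c_0v\ \Longrightarrow\ \min_U\|Y-h_U\|_S\ge v/2-o(1), \tag{13}$$

$$A\ge c_0/3\ \Longrightarrow\ \min_U\|Y-\mu h_U\|_S=\mu A\,\ell\Big(\frac v{\mu A}\Big)+o(1)\quad\text{for all }\mu\in[1,2]. \tag{14}$$

In (14), $\ell$ belongs to the flat orbit $h_U/A$.

For (13), use $\|h_U\|_S\le C|a^{\rm l}|\le CA$, concentration of $\|Y\|_S$, and a union bound. For (14), use Lemma 6 and a union bound over the list and a grid of values of $\mu$. Lemma 6 and Proposition 7 hold along every sequence of such entries, and hence uniformly over them.

**Lemma 9.** If $\gamma<1$, then w.h.p. $\mathcal L_S(\theta)\ge e^{-C/\varepsilon}\mathcal L(\theta)$ for all $\theta\in\Theta$.

*Proof.* Since $\mathcal L(\theta)\ge1$, Lemma 4 shows that $e=(y-f_\theta)/\sqrt{\mathcal L(\theta)}$ has the form above with $M=C(1+\Lambda)$. Its entry satisfies $v+A\ge1-o(1)$.

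If $A\le c_0v$, then (13) gives $\|e\|_S\ge1/5$. Otherwise $A\ge c_0/3$, and (14) with Proposition 7(1) gives $\|e\|_S\ge e^{-C/\varepsilon}$. ∎

**Proof of Theorem 2.** Suppose that $\mathcal L_S(\theta)\le\delta^2$ and $|a|^2\le c_1\log(1/\delta)$, with $c_1$ to be chosen. The affine part of $f_\theta$ satisfies

$$\|\alpha\|\le2\big(\|y\|_S+\sqrt{\mathcal L_S(\theta)}+C|a|\big). \tag{15}$$

So $y-f_\theta$ is covered by the list for a fixed $M$, with $\chi=1$.

Its entry has $v\ge1$, because $Y$ contains the label noise. It also has $A^2\le Cc_1\log(1/\delta)$. As $\delta$ is small, (13) forces $A>c_0v\ge c_0$. Put $t=v/A$. By (14),

$$v\,\ell(t)/t=A\,\ell(t)\le\sqrt{\mathcal L_S(\theta)}+o(1)\le2\delta .$$

Hence $\ell(t)/t\le2\delta$ and $t^2\ge1/(Cc_1\log(1/\delta))$. For $c_1$ and $\delta_0$ small enough, Proposition 7(2) supplies $t_1$.

Apply (14) with $\mu=t/t_1\in[1,2]$. For the best $U$, the function $Y-\mu h_U$ is the residual of a network $\theta'\in\Theta$, and

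$$\sqrt{\mathcal L_S(\theta')}=v\,\frac{\ell(t_1)}{t_1}+o(1)\le\tfrac12\sqrt{\mathcal L_S(\theta)}+o(1).$$

By Lemma 9, $\mathcal L_S(\theta)$ is bounded away from zero. So $\mathcal L_S(\theta')\le\mathcal L_S(\theta)/3$ for large $n$. ∎

**Proof of Theorem 3.** (a) By Lemmas 4 and 9, the sublevel sets of $\mathcal L_S$ in $\Theta$ are compact. The minimum is therefore attained, and $\mathcal L_S^\star\ge e^{-C/\varepsilon}$. Lemma 8 with $\gamma'=1-2\varepsilon$ gives

$$2\mathcal L_S^\star\le e^{-1/(12\varepsilon)}$$

once $\varepsilon$ is small enough in terms of $\Lambda$.

Let $\mathcal L_S(\theta)\le2\mathcal L_S^\star$. No network has training loss at most $\mathcal L_S(\theta)/3$. Theorem 2 with $\delta=e^{-1/(24\varepsilon)}$ thus forces $|a|^2\ge c/\varepsilon$. By Lemma 4,

$$\sqrt{\mathcal R(\theta)}\ge\|\Pi f_\theta\|-\|f^\star\|\ge c|a|-\Lambda .$$

This gives $\mathcal R(\theta)\ge c/\varepsilon$ for small $\varepsilon$. The upper bound on $\mathcal R(\theta)$ follows from Lemma 9.

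That upper bound also shows that a global minimizer has $|a|^2\le e^{C/\varepsilon}$. Hence $\mathcal L_S(\theta_\lambda)\le\mathcal L_S^\star+\lambda e^{C/\varepsilon}$. This is at most $2\mathcal L_S^\star$ when $\lambda\le e^{-C'/\varepsilon}$ with $C'$ large enough.

(b) Now Lemma 8 applies with $\gamma'$ arbitrarily close to one. Comparing $\theta_\lambda$ with the network it provides gives, w.h.p.,

$$\mathcal L_S(\theta_\lambda)+\lambda|a_\lambda|^2\le C\lambda\Lambda^2 .$$

This bounds the training loss and gives $|a_\lambda|\le C\Lambda$. By (15) and Lemma 4, $\|f_{\theta_\lambda}\|\le C\Lambda$. Therefore $\mathcal R(\theta_\lambda)\le C\Lambda^2$. ∎
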